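\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Zf}{\mathbb{Z}_f}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\ftr}{tr}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ass}[defn]{Assumption}
\newtheorem{rem}[defn]{Remark}

\title{Exact worst-case averaged performance of linear stochastic MPC
with non-quadratic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-quadratic stage costs, indirect-feedback stochastic model predictive
control (MPC) is known to be optimal on average up to an unspecified constant.
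In this paper, we determine how small this loss can be made when the stage cost
lies between a positive definite quadratic form and $\chi$ times that form.
We consider horizons of at least two, unrestricted input offsets, and risk
constraints that admit the LQR tube. The worst-case ratio between the
best-tuned closed loop and the optimal averaged cost is then exactly $\chi$ for
continuous costs, $(1+\chi)/2$ for convex costs, and $(1+\sqrt\chi)^2/4$ for
squared norms. The first two values are already approached under Gaussian
noise. The lower bounds come from unconstrained examples of growing dimension.
They hold for all gains and terminal ingredients, and also if affine
disturbance feedback is optimized online. For arbitrary squared norms and
general noise, the worst-case ratio of unconstrained problems grows linearly
with the dimension.
\end{abstract}

\section{INTRODUCTION}
Most tractable stochastic MPC schemes predict with inputs that are affine in
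the disturbances. The feedback gain is either fixed, as in the indirect
feedback approach \cite{Hewing2020,Koehler2023}, or optimized online
\cite{Goulart2006,Bartos2025}. For quadratic costs, the usual guarantee is that
the closed loop is on average no worse than a fixed linear controller
\cite{Hewing2020,Koehler2023,Bartos2025}. Schießl, Ou, Baumann, Faulwasser, and
Grüne \cite{Source} recently treated risk-averse constraints and general stage
costs, and they compared the closed loop with the true optimum. They place the
averaged cost between the optimal stationary cost $\ell^s$ and $\ell^s+C_f$,
where $C_f$ is the defect in an assumed inequality for the terminal cost. In the
linear-quadratic case, an admissible LQR gain gives $C_f=0$. For other costs,
they leave the construction of terminal costs open, and with it the size of
$C_f$.

One may hope that $C_f$ is an artifact of the analysis, since re-optimization
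makes the closed loop nonlinear and this should help \cite{Bertsekas2005}.
Existing work on the suboptimality of affine policies does not decide the
matter. It provides instance-wise bounds \cite{Wang2009,Kuhn2011} and worst-case
gaps for two-stage robust problems \cite{Bertsimas2012}, but these gaps concern
affine policies that are executed as planned. To the best of our knowledge, no
exact worst-case ratio is available for the re-optimized closed loop with
non-quadratic costs.

We compute this ratio for costs within a factor $\chi$ of a positive definite
quadratic form, for horizons $N\geq2$ and unrestricted input offsets. There are
three contributions.
(i) If the constraints admit the LQR tube, we construct terminal costs with
$C_f=(\Gamma-1)\ell^s$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}
\chi & \text{for continuous costs},\\
(1+\chi)/2 & \text{for convex costs},\\
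(1+\sqrt{\chi})^2/4 & \text{for squared norms}.
\end{cases}
\end{equation}
(ii) In each class, we give unconstrained examples on which the closed loop
really pays almost $\Gamma\ell^s$, whatever the gain, the horizon $N\geq 2$, and
the terminal ingredients. Hence neither a finer analysis, nor better tuning, nor
online optimization of the feedback improves \eqref{eq:Gamma}. In the first two
classes the noise is Gaussian.
(iii) For unconstrained problems with squared-norm costs and general noise, we
show that the worst-case ratio is of the order of the dimension.

The reflection argument in (i) adapts Sobczyk's estimate of a projection through
the associated involution \cite{Sobczyk1941}. The main new ingredient is the
construction in (ii). The affine prediction overestimates one part of the next
stage cost, and this overestimate hides a second part. The controller therefore
does not avoid the second part, although it could do so almost for free.

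Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:smpc} recalls
the scheme. Section~\ref{sec:main} proves (i) and (ii), Section~\ref{sec:dim}
proves (iii), and Section~\ref{sec:concl} concludes.

\section{PROBLEM FORMULATION}\label{sec:problem}
For a controllable pair $A\in\R^{n\times n}$, $B\in\R^{n\times l}$ consider
\begin{equation}\label{eq:sys}
X(k+1)=AX(k)+BU(k)+W(k)
\end{equation}
with causal inputs. The $W(k)$ are i.i.d., independent of $X(0)$, and have mean
zero and finite covariance $\Sigma_W\neq0$, which may be singular. The stage
cost is $\ell(X,U)=\E[g(X,U)]$. The problem may have finitely many constraints
\begin{equation}\label{eq:constr}
\rho(c_i^\top X(k))\leq p_i,\qquad \rho(d_i^\top U(k))\leq q_i,
\end{equation}
where $\rho$ is a monotone, translative, and law-invariant risk measure. We
write $|\cdot|$ for Euclidean and Frobenius norms, and $C$ for positive
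constants whose value may change.

Throughout, $g$ is continuous and
\begin{equation}\label{eq:sandwich}
g_0\leq g\leq\chi g_0
\end{equation}
for a positive definite quadratic form $g_0$ on $\R^{n+l}$ and some $\chi>1$.
We distinguish three nested \emph{cost classes}: all such $g$, the convex ones,
and those for which $\sqrt g$ is a norm. The number $\Gamma$ of a class is given
by \eqref{eq:Gamma}. The Riccati equation for $(A,B,g_0)$ yields
$P^*,S\succ0$ and a stabilizing gain $K^*$ with
\begin{equation}\label{eq:riccati}
g_0(x,u)+\|Ax+Bu\|_{P^*}^2=\|x\|_{P^*}^2+\|u-K^*x\|_S^2 .
\end{equation}
Our benchmark is the one used in \cite{Source}.

\begin{defn}
A \emph{stationary pair} $(\mathbf X^s,\mathbf U^s)$ is a solution of
\eqref{eq:sys} and \eqref{eq:constr} with $U^s(k)=\pi^s(X^s(k))$ whose law does
not depend on $k$. Its stage cost, assumed finite, is denoted by $\ell^s$. The
problem is \emph{dissipative} at this pair if there is a real-valued,
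law-invariant functional $\lambda$, bounded from below, with
\[
\ell(X,U)-\ell^s+\lambda(X)-\lambda(AX+BU+W)\geq0
\]
for all admissible $(X,U)$ and $W\sim W(0)$ independent of $(X,U)$.
\end{defn}

Under dissipativity no admissible control has averaged cost below $\ell^s$
\cite[Theorem~IV.6]{Source}, so $\ell^s$ is the optimal averaged cost.

\section{INDIRECT-FEEDBACK STOCHASTIC MPC}\label{sec:smpc}
The scheme of \cite{Source} depends on a stabilizing gain $K$, a horizon $N$, a
terminal cost $g_f$, and a terminal set $\Zf$. Put $A_K=A+BK$, $E(0)=0$, and
$E(k+1)=A_KE(k)+W(k)$. We start from a deterministic state $x_0=z_0$. At time
$j$, given the measured state $x_j$ and the nominal state $z_j$, the scheme
solves
\begin{equation}\label{eq:ocp}
\begin{aligned}
\min_{v_0,\dots,v_{N-1}\in\R^l}\ &\sum_{k=0}^{N-1}\ell(X(k),U(k))+\E[g_f(X(N))]\\
\text{s.t. }\ &\eqref{eq:sys},\quad U(k)=KX(k)+v_k,\\
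&z(k+1)=A_Kz(k)+Bv_k,\\
&X(0)=x_j,\quad z(0)=z_j,\quad z(N)\in\Zf,\\
&c_i^\top z(k)\leq p_i-\rho(c_i^\top E(j+k)),\\
&d_i^\top(Kz(k)+v_k)\leq q_i-\rho(d_i^\top KE(j+k)).
\end{aligned}
\end{equation}
It applies $Kx_j+v_0^*$ and sets $z_{j+1}=A_Kz_j+Bv_0^*$. In the notation of
\cite{Source}, we take $\mathbb V=\R^l$. We call $(K,N,g_f,\Zf)$ a
\emph{tuning} if \eqref{eq:ocp} almost surely has a finite minimum at all times.
Minimizers are selected measurably. The averaged closed-loop cost is
\[
\bar J^{cl}=\limsup_{T\to\infty}\frac1T\sum_{j=0}^{T-1}
\ell(X^{cl}(j),U^{cl}(j)).
\]

\begin{ass}\label{ass:tube}
The set $\Zf$ is closed and satisfies $A_K\Zf\subseteq\Zf$. Every $z\in\Zf$
satisfies the tightened constraints in \eqref{eq:ocp} with $v_k=0$ at all times.
Problem \eqref{eq:ocp} is feasible at $j=0$.
\end{ass}

We say that the constraints \emph{admit the LQR tube} if this assumption holds
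for $K=K^*$ and some $\Zf$. This is the situation in which
\cite[Section~V]{Source} obtains optimality for quadratic costs. Without
constraints it always holds, with $\Zf=\R^n$. We use the following case of
\cite[Theorems~IV.2, IV.3, IV.8]{Source}.

\begin{thm}\label{thm:source}
Let Assumption~\ref{ass:tube} hold. Let $g_f$ be continuous, bounded from below,
and of at most quadratic growth, and let $C_f\geq0$ satisfy
\begin{equation}\label{eq:terminal}
\E[g_f(A_Kx+W(0))]\leq g_f(x)-g(x,Kx)+\ell^s+C_f
\end{equation}
for all $x$. Then the scheme is recursively feasible, the closed loop satisfies
\eqref{eq:constr}, and $\bar J^{cl}\leq\ell^s+C_f$.
\end{thm}

Our lower bounds need only one property of the scheme.

\begin{defn}\label{def:affine}
A causal controller \emph{plans affinely} if the following holds almost surely
at each time $j$. Let $u_j$ be the applied input and $X(1)=Ax_j+Bu_j+W$, where
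$W$ is a fresh copy of the disturbance. Then there is an affine function $U(1)$
of $W$ such that $\Delta=0$ minimizes
\[
g(x_j,u_j+\Delta)+\E[g(X(1)+B\Delta,U(1))]
\]
over all $\Delta\in\R^l$ with $AB\Delta=0$. The coefficients of $U(1)$ may depend
on the past in any way.
\end{defn}

\begin{lem}\label{lem:affine}
Without constraints \eqref{eq:constr}, the scheme plans affinely for every
tuning with $N\geq2$.
\end{lem}
\begin{proof}
Replace $(v_0^*,v_1^*)$ by $(v_0^*+\Delta,v_1^*-KB\Delta)$. This shifts $U(0)$
by $\Delta$ and $X(1),z(1)$ by $B\Delta$, and it leaves $U(1)$ unchanged. Since
$AB\Delta=0$, all $X(k)$, $z(k)$, $U(k)$ with $k\geq2$ are unchanged as well. The
new sequence is thus feasible, and only the first two stage costs differ.
\end{proof}

The same argument, with only $v_0$ shifted, applies if one optimizes online over
$U(k)=v_k+\sum_{i<k}M_{k,i}W(i)$ as in \cite{Goulart2006,Bartos2025}, with any
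terminal cost and terminal constraint on $X(N)$.

\section{EXACT CLOSED-LOOP PERFORMANCE}\label{sec:main}
We first show that the ratio $\Gamma$ can be guaranteed. We then reduce
closed-loop lower bounds to a static question and answer it for each cost class.

\subsection{Terminal Costs and Upper Bound}
In this subsection $K=K^*$ and $g_K(x)=g(x,Kx)$. Since $A_K$ is Schur stable and
$g_K$ is continuous with quadratic growth, the expected stage cost under $u=Kx$
converges to a limit $\ell_K$. This limit is the same for all square-integrable
initial states.

\begin{lem}\label{lem:reflect}
Every stationary pair satisfies $\trace(P^*\Sigma_W)\leq\ell^s$. For convex
costs and for squared norms, $\ell_K\leq\Gamma\ell^s$.
\end{lem}
\begin{proof}
For a causal solution $Y=(X,U)$ of \eqref{eq:sys} with bounded second moments,
summing \eqref{eq:riccati} gives
\begin{multline}\label{eq:avg}
\frac1T\sum_{k<T}\E[g_0(Y(k))]=\trace(P^*\Sigma_W)\\
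+\frac1T\sum_{k<T}\E\|U(k)-KX(k)\|_S^2+O(1/T).
\end{multline}
For $Y^s=(X^s,U^s)$ this proves the first claim, as $g_0\leq g$.

Let $Y^K$ be the solution under $u=Kx$ with the same initial state and noise as
$Y^s$. The reflection $\tilde Y=2Y^K-Y^s$ is again a causal solution of
\eqref{eq:sys}, and $\tilde U-K\tilde X=-(U^s-KX^s)$. It need not satisfy
\eqref{eq:constr}. By \eqref{eq:avg}, $\tilde Y$ and $Y^s$ have the same averaged
$g_0$-cost. Hence
\[
\limsup_{T\to\infty}\frac1T\sum_{k<T}\E[g(\tilde Y(k))]\leq\chi\ell^s .
\]
Now $Y^K=(Y^s+\tilde Y)/2$. If $g$ is convex, this gives
$\ell_K\leq(1+\chi)\ell^s/2$. If $\sqrt g$ is a norm, the triangle inequality for
$Y\mapsto(\frac1T\sum_{k<T}\E[g(Y(k))])^{1/2}$ gives
$\sqrt{\ell_K}\leq(1+\sqrt\chi)\sqrt{\ell^s}/2$.
\end{proof}

For convex costs we use the standard series solution of the Poisson equation
\cite[Chapter~17]{Meyn2009} as terminal cost.

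\begin{thm}\label{thm:upper}
Let the constraints admit the LQR tube, and let $\ell^s$ be the cost of a
stationary pair. In each cost class there is a terminal cost that satisfies the
conditions of Theorem~\ref{thm:source} with $K=K^*$ and $C_f=(\Gamma-1)\ell^s$.
Consequently, $\bar J^{cl}\leq\Gamma\ell^s$.
\end{thm}
\begin{proof}
For continuous costs take $g_f(x)=\chi\|x\|_{P^*}^2$. By \eqref{eq:riccati}, the
left side of \eqref{eq:terminal} equals
$g_f(x)-\chi g_0(x,Kx)+\chi\trace(P^*\Sigma_W)$. The claim follows from
\eqref{eq:sandwich} and Lemma~\ref{lem:reflect}.

In the other two classes put $\phi_k(x)=\E[g_K(A_K^kx+E(k))]$ and
\[
g_f(x)=\sum_{k=0}^\infty\big(\phi_k(x)-\phi_k(0)\big).
\]
Since $g_K$ is convex and $0\leq g_K(x)\leq C|x|^2$, its subgradients at $x$ have
norm at most $C|x|$. Thus, for some $\theta\in(0,1)$,
\[
-C\theta^k|x|\leq\phi_k(x)-\phi_k(0)\leq C\theta^k(|x|+|x|^2).
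\]
So $g_f$ is finite and convex with at most quadratic growth. It is bounded from
below because $g_f(x)\geq g_0(x,Kx)-C|x|$. Finally,
$\E[\phi_k(A_Kx+W(0))]=\phi_{k+1}(x)$, $\phi_0(0)=0$, and $\phi_k(0)\to\ell_K$.
Therefore
\[
\E[g_f(A_Kx+W(0))]=g_f(x)-g_K(x)+\ell_K,
\]
and Lemma~\ref{lem:reflect} applies.
\end{proof}

\subsection{From Affine Plans to the Closed Loop}
Let $V\in\R^m$ be a square-integrable random vector with mean zero. Let $\Phi$ be
a continuous function of $y=(w,s)\in\R^m\times\R^r$ with
\begin{equation}\label{eq:Phi}
\Phi(y)\leq(\chi-1)|y|^2 .
\end{equation}
Suppose that $t,\eta>0$ satisfy
\begin{equation}\label{eq:small}
\Prob\big(\Phi(V+\bar w,LV+\bar s)<t^2\big)\leq\eta
\end{equation}
for all $L\in\R^{r\times m}$, $\bar w\in\R^m$, and $\bar s\in\R^r$. Thus, for
small $\eta$, an affine choice of $s$ rarely makes $\Phi$ small. A nonlinear
choice achieves the cost
\[
\ell_0=\E\Big[\min_s\big(|V|^2+|s|^2+\max\{0,\Phi(V,s)\}\big)\Big].
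\]

From these data we build an unconstrained problem. The state is
$x=(w,\xi,b)\in\R^m\times\R\times\R$. The input is $u=(s,a)$ with $s\in\R^r$ and
$a=(a_w,a_\xi,a_b)\in\R^{m+2}$. The dynamics are
\begin{equation}\label{eq:exsys}
w^+=a_w+V,\qquad \xi^+=a_\xi+\Xi,\qquad b^+=\xi+a_b,
\end{equation}
where $\Xi\sim\Normal(0,t^2\eta^{-2/3})$ is independent of $V$. The cost is
\begin{equation}\label{eq:excost}
g(x,u)=|y|^2+\max\{b^2,\Phi(y)\}+\eta(\xi^2+|a|^2).
\end{equation}
The system is controllable in one step. By \eqref{eq:Phi}, condition
\eqref{eq:sandwich} holds with $g_0=|y|^2+b^2+\eta(\xi^2+|a|^2)$. One may read
$\xi$ as a measured load that reaches $b$ one step later and is cheap to reject.

\begin{lem}\label{lem:transfer}
The problem \eqref{eq:exsys}, \eqref{eq:excost} is dissipative at a stationary
pair with
\begin{equation}\label{eq:opt}
\ell^s\leq\ell_0+2t^2\eta^{1/3}.
\end{equation}
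For every controller that plans affinely, every initial state, and all $j\geq2$,
\begin{equation}\label{eq:cl}
\ell(X^{cl}(j),U^{cl}(j))\geq\E|V|^2+t^2-2t^2\eta^{1/3}.
\end{equation}
\end{lem}
\begin{proof}
\emph{Closed loop.} The state $b$ does not enter the right sides of
\eqref{eq:exsys}. Hence a change $\Delta$ of $a_b$ alone satisfies $AB\Delta=0$.
By Definition~\ref{def:affine}, the value $b^+$ chosen at time $j$ minimizes
\[
\eta(b^+-\xi_j)^2+\E\big[\max\{(b^+)^2,\Phi(Y)\}\big].
\]
Here $Y=(V+a_w,LV+L'\Xi+\bar s)$ is the predicted next value of $y$, which is
held fixed. Conditioning on $\Xi$ and using \eqref{eq:small} gives
$\Prob(\Phi(Y)<t^2)\leq\eta$. The second term is therefore
$2t\eta$-Lipschitz in $b^+\in[-t,t]$. If the minimizer satisfies $|b^+|<t$, it
follows that $2\eta|b^+-\xi_j|\leq2t\eta$, and so $|\xi_j|<2t$.

For $j\geq1$ and given the past up to time $j-1$, the variable $\xi_j$ is
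Gaussian with standard deviation $t\eta^{-1/3}$. Thus
$\Prob(|\xi_j|<2t)\leq2\eta^{1/3}$, which yields
$\E[b_{j+1}^2]\geq t^2(1-2\eta^{1/3})$. Moreover $\E|w_{j+1}|^2\geq\E|V|^2$.
Since $g\geq|w|^2+b^2$, we obtain \eqref{eq:cl}.

\emph{Stationary pair.} Define
\begin{align*}
h_1(w,b)&=\min_s\big(|w|^2+|s|^2+\max\{b^2,\Phi(w,s)\}\big),\\
h_2(\xi)&=\eta\xi^2+\min_{a_w,a_b}\big(\eta|a_w|^2+\eta a_b^2\\
&\hspace{24mm}+\E[h_1(a_w+V,\xi+a_b)]\big),\\
\ell^*&=\min_{a_\xi}\big(\eta a_\xi^2+\E[h_2(a_\xi+\Xi)]\big).
\end{align*}
The objectives are continuous and coercive, uniformly in the parameters. So the
minima are continuous and have Borel minimizers, which define a feedback $\pi^s$.
The function $h=h_1+h_2$ satisfies $0\leq h(x)\leq C(1+|x|^2)$ and
\begin{equation}\label{eq:bellman}
\min_u\big(g(x,u)+\E[h(Ax+Bu+W)]\big)=h(x)+\ell^*,
\end{equation}
with the minimum attained at $\pi^s(x)$. In particular, $\pi^s$ grows at most
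linearly. Under $\pi^s$, the state $X(k)$ for $k\geq2$ is a fixed
square-integrable function of $(W(k-1),W(k-2))$. Its law is therefore invariant
and gives a stationary pair, and \eqref{eq:bellman} shows $\ell^s=\ell^*$.
Inserting $a_w=0$, $a_\xi=0$, $a_b=-\xi$ gives
$\ell^*\leq\ell_0+2\eta\E[\Xi^2]$, which is \eqref{eq:opt}.

\emph{Dissipativity.} Write $X^+=AX+BU+W$. As $g_0$ is positive definite, there
is $C_0$ such that $\ell(X,U)\leq\ell^s$ implies $\E[h(X^+)]\leq C_0$. Put
$\lambda(X)=-\min\{\E[h(X)],C_0\}$, which is bounded and law-invariant. If
$\E[h(X^+)]\leq C_0$, then \eqref{eq:bellman} gives
\[
\ell(X,U)-\ell^s\geq\E[h(X)]-\E[h(X^+)]\geq\lambda(X^+)-\lambda(X).
\]
Otherwise $\ell(X,U)>\ell^s$ and $\lambda(X^+)=-C_0\leq\lambda(X)$.
\end{proof}

\subsection{Lower Bounds under Gaussian Noise}
For $\delta\in(0,1)$ put $\alpha_0=\sqrt{1-\delta}$ and $\beta_0=\sqrt\delta$.
Let $V\sim\Normal(0,\alpha_0^2I_m/m)$ with $m\geq2$, and let $\Theta=V/|V|$. We
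take $r=m^2$ and view $s$ as an $m\times m$ matrix. The good nonlinear input will
be $s=\beta_0\Theta\Theta^\top$. The next lemma shows that affine inputs of
moderate size have almost no component in this direction.

\begin{lem}\label{lem:gauss}
Let $(w,s)=(V+\bar w,LV+\bar s)$ and $\varepsilon>0$. As $m\to\infty$, the
probability of the event
\[
|(w,s)|\leq2,\quad
\max\{|\Theta^\top w-\alpha_0|,\,|\Theta^\top s\Theta|\}>\varepsilon
\]
tends to zero, uniformly in $L$, $\bar w$, and $\bar s$.
\end{lem}
\begin{proof}
We have $|V|\to\alpha_0$ in $L^2$. If $|\bar w|>4$, then $|w|\leq2$ forces
$|V|>2$. If $|\bar w|\leq4$, then $\Theta^\top w=|V|+\Theta^\top\bar w$ with
$\E[(\Theta^\top\bar w)^2]\leq16/m$. This settles the first term of the maximum.

For the second, let $\varsigma^2=\E|s|^2=\alpha_0^2|L|^2/m+|\bar s|^2$. In a
suitable orthonormal basis, $s$ has independent coordinates
$\Normal(\mu_i,\kappa_i)$. Using $e^{-x}\leq1/(1+x)$ for $x\geq0$, we get
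\begin{align*}
\E\big[e^{-|s|^2/2}\big]
&=\prod_i(1+\kappa_i)^{-1/2}e^{-\mu_i^2/(2+2\kappa_i)}\\
&\leq\prod_i(1+\kappa_i+\mu_i^2)^{-1/2}\leq1/\varsigma .
\end{align*}
Hence $\Prob(|s|\leq2)\leq e^2/\varsigma$, which suffices if
$\varsigma\geq m^{1/3}$.

Let $G\sim\Normal(0,I_m)$ and regard $L$ as a tensor of order three. Isserlis'
formula writes $\E[(G^\top(LG)G)^2]$ as a sum over 15 pairings. Six of them are
inner products of $L$ with a permutation of itself. The other nine are inner
products of two partial traces of $L$, each of norm at most $\sqrt m|L|$. The sum
is thus at most $15m|L|^2$. Likewise
$\E[(G^\top\bar sG)^2]\leq3m|\bar s|^2$. The length and direction of $G$ are
independent and $\E|G|^{2k}\geq m^k$, so
\[
\E[(\Theta^\top s\Theta)^2]
\leq\frac{30\alpha_0^2|L|^2}{m^2}+\frac{6|\bar s|^2}{m}
\leq\frac{30\varsigma^2}{m}.
\]
Markov's inequality now covers $\varsigma<m^{1/3}$.
\end{proof}

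\begin{thm}\label{thm:gauss}
Let $\chi>1$ and $\varepsilon>0$, and consider the class of continuous costs or
that of convex costs. The class contains an unconstrained dissipative problem
with Gaussian noise on which every controller that plans affinely satisfies
\begin{equation}\label{eq:lower}
\ell(X^{cl}(j),U^{cl}(j))\geq(\Gamma-\varepsilon)\,\ell^s
\quad\text{for all } j\geq2 .
\end{equation}
\end{thm}
\begin{proof}
Let $\varphi:\R^2\to\R$ be continuous with $\varphi(\alpha_0,0)>0$ and
\begin{align}
\varphi(\alpha,\beta)&\leq(\chi-1)(\alpha^2+\beta^2),\label{eq:phi1}\\
\varphi(\alpha_0\tau,\beta_0\tau^2)&\leq0\quad\text{for }|\tau|\leq1.
\label{eq:phi2}
\end{align}
We choose $\delta$ and $\varphi$ below, independently of $m$. Set
\[
\Phi(y)=\max\Big\{(\chi-1)(|y|^2-1),\
\max_{|\omega|=1}\varphi(\omega^\top w,\omega^\top s\omega)\Big\}.
\]
The arguments of $\varphi$ are the coordinates of $y$ along the orthonormal
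vectors $(\omega,0)$ and $(0,\omega\omega^\top)$. So \eqref{eq:phi1} implies
\eqref{eq:Phi}.

At $y=(V,\beta_0\Theta\Theta^\top)$ we have $|y|^2=|V|^2+\delta$, and the inner
maximum equals $\max_{|\tau|\leq1}\varphi(|V|\tau,\beta_0\tau^2)$. Thus
$|y|^2+\max\{0,\Phi(y)\}$ is a continuous function of $|V|$ with quadratic
growth that does not depend on $m$. By \eqref{eq:phi2} it equals $1$ at
$|V|=\alpha_0$. Hence $\limsup_{m\to\infty}\ell_0\leq1$.

Fix $t>0$ with $t^2<\varphi(\alpha_0,0)$. Then $t^2<\chi-1$, so $\Phi(y)<t^2$
implies $|y|\leq2$. It also implies
$\varphi(\Theta^\top w,\Theta^\top s\Theta)<t^2$, which keeps these arguments
outside a fixed neighborhood of $(\alpha_0,0)$. By Lemma~\ref{lem:gauss},
\eqref{eq:small} holds with $\eta=\eta_m\to0$. We apply Lemma~\ref{lem:transfer}
with $t^2$ close to $\varphi(\alpha_0,0)$ and $m$ large. The ratio of the right
sides of \eqref{eq:cl} and \eqref{eq:opt} then exceeds any given number below
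\begin{equation}\label{eq:value}
\alpha_0^2+\varphi(\alpha_0,0).
\end{equation}

\emph{Continuous costs.} The point $(\alpha_0,0)$ is not on the compact arc in
\eqref{eq:phi2}. Choose a continuous $\psi:\R^2\to[0,1]$ that vanishes on the arc
and equals $1$ at this point. For $\varphi=(\chi-1)\alpha^2\psi$, the value
\eqref{eq:value} is $\chi(1-\delta)$, and $\delta$ may be arbitrarily small.

\emph{Convex costs.} Take $\delta=(1-1/\chi)/4$ and
\[
\varphi=(\chi-1)(\alpha^2+\beta^2)
-\chi\big((\alpha-\alpha_0)^2+(\beta+\beta_0)^2\big).
\]
Then \eqref{eq:phi1} is clear. Since $\chi-1=4\chi\delta$ and
$\alpha_0^2\tau^2+\beta_0^2\tau^4\leq\tau^2$ for $|\tau|\leq1$,
\[
\varphi(\alpha_0\tau,\beta_0\tau^2)
\leq\chi\delta\big(4\tau^2-(1+\tau^2)^2\big)\leq0,
\]
which is \eqref{eq:phi2}. The value \eqref{eq:value} is
$\chi(1-2\delta)=(1+\chi)/2$, and in particular $\varphi(\alpha_0,0)>0$.

It remains to check that $g$ is convex. The function $\varphi$ equals
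$-\alpha^2-\beta^2$ plus an affine function. Hence
$|y|^2+\varphi(\omega^\top w,\omega^\top s\omega)$ is the squared distance of $y$
from a plane plus an affine function. So $|y|^2+\max\{b^2,\Phi(y)\}$ is a maximum
of convex functions, and \eqref{eq:excost} is convex.
\end{proof}

To illustrate the convex example, let $\chi=5$ and let $m$ be large. Rejecting
the load and applying $s=\beta_0\Theta\Theta^\top$ costs about $0.8+0.2=1$ per
step. Every affine plan predicts that $\Phi$ will be at least about $2.2$, so
values of $b^2$ up to $2.2$ appear to be free. One step later the controller can
remove $\Phi$, but it can no longer change $b$. It pays at least about
$0.8+2.2=3$.

\subsection{Lower Bound for Squared Norms}
For the third class we let $V$ be finitely supported.

\begin{thm}\label{thm:norm}
For $\chi>1$ and $\varepsilon>0$, the class of squared norms contains an
unconstrained dissipative problem, with non-Gaussian noise, on which every
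controller that plans affinely satisfies \eqref{eq:lower}.
\end{thm}
\begin{proof}
Take $\delta=(1-\chi^{-1/2})/2$ and $\alpha_0,\beta_0$ as before. Then
$\chi(\alpha_0^2-\beta_0^2)^2=1$ and $\chi\alpha_0^4=\Gamma$. Let $r=m^2$. For
large $m$ there are unit vectors $\omega_1,\dots,\omega_r\in\R^m$ with
$|\omega_i^\top\omega_j|\leq\mu:=m^{-1/4}$ for $i\neq j$. Indeed, normalized
random sign vectors work by Hoeffding's inequality. Let $V$ be uniform on
$\{\pm\alpha_0\omega_i\}$.

Let $e_i$ be the standard basis of $\R^r$, and let $\Pi_i$ be the orthogonal
projection onto the plane spanned by $(\omega_i,0)$ and $(0,e_i)$. For
$0<\gamma\leq\chi-1$ set
\[
H_i(y)=\chi(\alpha_0\omega_i^\top w-\beta_0s_i)^2+(1+\gamma)|y-\Pi_iy|^2
\]
and $\Phi(y)=\max_iH_i(y)-|y|^2$. Since $H_i(y)\leq\chi|y|^2$, \eqref{eq:Phi}
holds. The cost \eqref{eq:excost} is a maximum of positive semidefinite quadratic
forms, one of which is $g_0$. It is therefore a squared norm.

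At $y=\pm(\alpha_0\omega_j,\beta_0e_j)$ we have $|y|=1$, $H_j(y)=1$, and
$H_i(y)\leq\chi\mu^2+1+\gamma$ for $i\neq j$. Thus
$\ell_0\leq1+\gamma+\chi\mu^2$.

Now fix $L,\bar w,\bar s$. Let $P$ be the orthogonal projection onto the span of
$\bar s$ and the range of $L$. Its rank is at most $m+1$, and the Gram matrix of
the $\omega_i$ has operator norm at most $1+r\mu$. Hence
\[
\frac1r\sum_i|Pe_i|^2\leq\frac2m,\qquad
\frac1r\sum_i(\omega_i^\top\bar w)^2\leq2\mu|\bar w|^2 .
\]
Put $\eta=2m^{-1/12}$. By Markov's inequality, all but a fraction $\eta$ of the
indices satisfy $|Pe_i|\leq\eta$ and $|\omega_i^\top\bar w|\leq\eta|\bar w|$.

Take such an index and $V=\pm\alpha_0\omega_i$. Write $Y=(V,0)+\zeta$ with
$\zeta=(\bar w,LV+\bar s)$, so that $|\Pi_i\zeta|\leq\eta|\zeta|$. On the range
of $\Pi_i$, the quadratic form $H_i(y)-|y|^2$ has operator norm at most $\chi$
and takes the value $\Gamma-\alpha_0^2$ at $(V,0)$. On the orthogonal complement
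it equals $\gamma|y|^2$, and there are no mixed terms. For large $m$ this gives
\begin{align*}
\Phi(Y)&\geq\Gamma-\alpha_0^2-2\chi\eta|\zeta|
+\big(\gamma-(\gamma+\chi)\eta^2\big)|\zeta|^2\\
&\geq\Gamma-\alpha_0^2-2\chi^2\eta^2/\gamma .
\end{align*}
So \eqref{eq:small} holds for any fixed $t^2<\Gamma-\alpha_0^2$ once $m$ is
large. The claim follows from Lemma~\ref{lem:transfer} by taking $\gamma$ small,
$t^2$ close to $\Gamma-\alpha_0^2$, and then $m$ large.
\end{proof}

Together, the upper and lower bounds give our main result.

\begin{cor}\label{cor:main}
Fix $\chi>1$, a cost class, and $N\geq2$. Then
\[
\sup_{\text{problems}}\ \inf_{K,\,g_f,\,\Zf}\ \frac{\bar J^{cl}}{\ell^s}=\Gamma .
\]
The supremum runs over all dissipative problems in the class, of any dimension,
whose constraints admit the LQR tube. The infimum runs over all tunings with
horizon $N$. The value is the same if the infimum also runs over $N\geq2$. For
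continuous and for convex costs, it is also the same if the noise is required to
be Gaussian.
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:upper} with Lemma~\ref{lem:affine} and
Theorems~\ref{thm:gauss} and~\ref{thm:norm}.
\end{proof}

\begin{rem}
The examples have no constraints. The loss is thus not caused by constraint
tightening, and it does not depend on the risk measure. The condition $N\geq2$
is needed for the lower bounds. For $N=1$, $\Zf=\R^n$, and $g_f=h$ from
\eqref{eq:bellman}, the scheme is optimal on average on these examples. With the
same terminal cost, every longer horizon loses a factor of at least
$\Gamma-\varepsilon$.
\end{rem}

\section{DEPENDENCE ON THE DIMENSION}\label{sec:dim}
By John's theorem \cite{John1948}, every squared norm on $\R^{n+l}$ satisfies
\eqref{eq:sandwich} with $\chi=n+l$. Theorem~\ref{thm:upper} thus gives a bound
that depends only on the dimension. To show that its order is sharp, we need an
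example in which the dimension is proportional to $\chi$. We use two known facts.

(F1) Let $\mathbb F$ be a field with $m$ elements, where $m$ is a power of two,
and let $\ftr:\mathbb F\to\{0,1\}$ be its trace. For a polynomial $p$ over
$\mathbb F$ of odd degree $k$, Weil's bound states that
$|\sum_{x\in\mathbb F}(-1)^{\ftr p(x)}|\leq(k-1)\sqrt m$
\cite[Theorem~5.38]{Lidl1997}.

(F2) For $M$ i.i.d.\ samples and a class of sets of VC dimension $\kappa\geq1$,
the expected largest deviation of empirical from true probabilities is at most
$C\sqrt{\kappa/M}$ \cite[Theorem~8.3.23]{Vershynin2018}.

\begin{thm}\label{thm:dim}
Consider unconstrained dissipative problems with squared-norm costs, general
noise, and $n+l\leq D$. For every $N$, each of them has a tuning with
$\bar J^{cl}\leq\frac14(1+\sqrt D)^2\ell^s$. Conversely, there is an absolute
constant $c>0$ such that, for all large $D$, one of them satisfies
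$\ell(X^{cl}(j),U^{cl}(j))\geq cD\ell^s$ for all $j\geq2$ and every controller
that plans affinely.
\end{thm}
\begin{proof}
Only the second claim remains. In this proof all constants are absolute, and $m$
is a large power of two.

\emph{Choice of the noise.} As in the construction of dual BCH codes, let
$\omega\in\R^m$ have the entries $m^{-1/2}(-1)^{\ftr p(x)}$, $x\in\mathbb F$,
where $p$ is a uniformly random polynomial of degree at most $33$. By
interpolation, any $12$ of these signs are independent and uniform. Hence
$\E[(\omega^\top z)^{12}]\leq C|z|^{12}/m^6$, and
\begin{equation}\label{eq:tail}
\Prob(\omega^\top z\geq1/2)\leq Cm^{-3}\quad\text{if }|z|^2\leq\sqrt m .
\end{equation}
Let $\omega'$ be an independent copy, with polynomial $p'$. The identity
$\ftr(ax^{2i})=\ftr(\sqrt a\,x^i)$ removes all positive even powers from $p-p'$
without changing its trace. The remaining $17$ odd coefficients are independent
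and uniform. By (F1), $|\omega^\top\omega'|\leq\mu:=32/\sqrt m$ with probability
at least $1-m^{-17}$.

Draw $M=m^8$ independent pairs $f_i=(\omega_i,\sigma_i)$ of independent copies of
$\omega$. With positive probability both of the following hold.

(a) $|\omega_i^\top\omega_j|\leq\mu$ and $|\sigma_i^\top\sigma_j|\leq\mu$ for all
$i\neq j$.

(b) For all $L$ and $\bar s$, the fraction of indices $i$ with
$|L\omega_i+\bar s|^2\leq\sqrt m$ and $\sigma_i^\top(L\omega_i+\bar s)\geq1/2$ is
at most $Cm^{-3}$.

Indeed, (a) fails with probability at most $M^2m^{-17}=1/m$. Each set in (b) has
probability at most $Cm^{-3}$ by \eqref{eq:tail}. It is described by two
polynomial inequalities of degree two in $2m$ variables, so these sets have VC
dimension $O(m^2)$. By (F2) and Markov's inequality, (b) holds with probability
at least $1/2$. Fix such a sample and let $V$ be uniform on $\{\pm\omega_i\}$.

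\emph{Choice of the cost.} Let $r=m$. Let $\nu$ be the norm on $\R^{2m}$ whose
unit ball is the convex hull of the $\pm f_i$ and the Euclidean ball of radius
$\mu$. Put $\Phi=\nu^2$. Then \eqref{eq:excost} is a squared norm, \eqref{eq:Phi}
holds with $\chi=1+\mu^{-2}$, and the choice $y=\pm f_i$ shows $\ell_0\leq3$.
Consider the bilinear form $[y,y']=w^\top w'-s^\top s'$. By (a) and
$[f_i,f_i]=0$, its modulus is at most $2\mu$ on any two generators of the unit
ball. Hence
\begin{equation}\label{eq:bilinear}
|[y,y']|\leq2\mu\,\nu(y)\,\nu(y').
\end{equation}

\emph{Verification of \eqref{eq:small}.} Let $t=1/(16\mu)=\sqrt m/512$. Fix
$L,\bar w,\bar s$ and a sign, and let $I$ be the set of indices with
$\nu(\pm\omega_i+\bar w,\pm L\omega_i+\bar s)<t$. If $I$ is not empty, fix
$j\in I$. For $i\in I\setminus\{j\}$ put $z=L\omega_i-L\omega_j$ and
$y=(\omega_i-\omega_j,z)$, so that $\nu(y)\leq2t$. Applying \eqref{eq:bilinear}
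to $[y,y]$ and to $[f_i,y]$ gives
\begin{align*}
|z|^2&\leq4+8\mu t^2\leq\sqrt m,\\
\sigma_i^\top z&\geq1-\mu-4\mu t\geq1/2 .
\end{align*}
By (b) with the offset $-L\omega_j$, we get $|I|/M\leq Cm^{-3}+1/M$. So
\eqref{eq:small} holds with $\eta=Cm^{-3}$, and $t^2\eta^{1/3}\leq C$.

Lemma~\ref{lem:transfer} now gives $\ell^s\leq C$, while the closed-loop stage
cost is at least $m/512^2-C$ for $j\geq2$. Since $n+l=3m+4$, it remains to take
the largest power of two $m$ with $3m+4\leq D$.
\end{proof}

\section{CONCLUSION}\label{sec:concl}
We determined the worst-case averaged performance of indirect-feedback
stochastic MPC for three classes of costs that are comparable to a quadratic
form. For $N\geq2$, unrestricted offsets, and constraints that admit the LQR
tube, the bound of \cite{Source} with the LQR gain and the terminal costs
constructed here cannot be improved in the worst case. A better guarantee needs
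further structure in the problem, or a controller that does not plan affinely.
Open cases include costs with two-sided Hessian bounds, and schemes in which the
set of admissible offsets is itself a design parameter.

\end{document}
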